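\documentclass[letterpaper,journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{algo}{Algorithm}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EX}{\mathbb{E}_X}
\newcommand{\V}{\mathcal{V}}
\newcommand{\done}{\hfill\mbox{$\blacksquare$}}

\title{\LARGE \bf
A Short Convergence Proof for Distributed PageRank Algorithms\\[1mm]
via a Stopped Neumann Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PageRank can be computed by distributed algorithms in which selected
web pages pass values along their outgoing links. In this paper, we
give a short proof of the convergence theorems of Suzuki and Ishii for
such algorithms, on any web where each page has an outgoing link. The
PageRank vector is the mean of a series taken along a random walk. We
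show that the state of the algorithm is the mean of the same series,
stopped at the point reached by a walker who may leave a page only
when that page is selected. The error is thus a geometric tail, and no
estimate of residuals is needed. We first treat i.i.d.\ selections
giving each page a positive probability, and obtain monotone and
almost sure convergence, exponential in the mean. Then, for
deterministic simultaneous updates, we obtain convergence if each page
is selected infinitely often, at an exponential rate if the waiting
times are bounded. Finally, the latter results are carried over to the
clustering-based algorithm by changing only the stopping rule.
\end{abstract}

\section{Introduction}

The PageRank of a web page measures its importance through the
hyperlinks that lead to it \cite{BriPag:98}. The values of all pages
solve one linear equation, whose size has motivated distributed
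methods in which each page exchanges data only with its neighbors.
In systems and control, randomized methods of this kind were developed
in \cite{IshTem:10}.

This paper is concerned with the algorithms of Suzuki and Ishii
\cite{SuzIsh:19}. There, each page holds an estimate of its PageRank
and a residual, which it passes on when it is selected. The estimates
were shown to increase to the true values under randomized gossipping
and under deterministic selections of pages or groups of pages,
provided that none of them is neglected. The proofs expand products of
update matrices and match the resulting terms with those of the
synchronous iteration.

Shorter arguments are available for the closely related push, or
diffusion, methods; see, e.g., \cite{AndChuLan:06,McSherry:05}.
The simplest that we know is that of Hong, Mathieu, and Burnside
\cite{HonMatBur:13} and Hong, Huynh, and Mathieu \cite{HonHuyMat:15}.
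It is stated for one updating page at a time, but adapts readily to
the algorithms above. One establishes an invariant of the updates,
solves it for the error in terms of the residual, and then shows by a
mass balance that the residual contracts. In \cite{HonMatBur:13}, the
invariant is also used to rewrite the method as a coordinatewise
fixed-point iteration, for which a general theory exists
\cite{BerTsi:89}.

In this paper, we obtain the convergence results of \cite{SuzIsh:19}
from one formula. The synchronous iteration truncates the Neumann
series of PageRank at the current time $k$. We show that the
asynchronous iteration truncates the series as well, at a random index
$N(k)$ that counts the steps of a waiting random walker.

The simplification has three aspects. First, the formula is verified
by one conditional expectation, and this is the only place where the
update equations are used. Second, monotonicity, the upper bound, and
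the exact size of the error are all visible in the formula, so the
residual never has to be estimated. Third, each convergence theorem
reduces to an observation on how fast the integer $N(k)$ grows.

The ingredients have precedents. Writing a Neumann series as a mean
over random walks goes back to von Neumann and Ulam \cite{ForLei:50},
and is the basis of Monte Carlo methods for PageRank
\cite{AvrLitNem:07}. Residuals are explained in \cite{WuGanWei:21} as
the mass of walks that are still alive, and walks are counted in the
analyses of \cite{OzdShaYu:14,SuzIsh:19}. The work \cite{AvrBroLit:20}
introduces a particle that moves only when its node is selected, and
uses it to express a residual as a total variation distance. Our
conditional expectation is an instance of Dynkin's formula. What we
add is the representation of the estimate itself as a stopped series,
and the proofs that follow from it.

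The remaining sections are arranged as follows. Section~\ref{sec:pr}
states the problem and the algorithm, and introduces the walk.
Gossipping is treated in Section~\ref{sec:gossip} and deterministic
updates in Section~\ref{sec:det}, where we also compare the proof with
the earlier ones. Section~\ref{sec:group} deals with clustering, and
Section~\ref{sec:concl} contains closing remarks.

\smallskip
\noindent
{\it Notation}:~~Vectors are compared entry by entry. We write $e_i$
for the $i$th unit vector, $\mathbf{1}_n$ for the vector of $n$ ones,
and $\|\cdot\|_1$ for the sum of the absolute values of the entries.
For $\phi\subset\{1,\ldots,n\}$, the diagonal matrix $D_{\phi}$ has
ones at the indices in $\phi$ and zeros elsewhere.

\section{PageRank as a Series Along a Walk}\label{sec:pr}

In this section, we set up the problem and the update scheme, and then
describe the random walk used in the proofs.

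\subsection{The PageRank Problem}

Let $\V=\{1,\ldots,n\}$ be the set of pages. As in \cite{SuzIsh:19},
we assume throughout that each page $j$ has $n_j\geq 1$ outgoing
links. The hyperlink matrix $A=(a_{ij})$ has $a_{ij}=1/n_j$ if $j$
links to $i$ and $a_{ij}=0$ otherwise, so its columns sum to one.
Fix $m\in(0,1)$ and let
\[
  Q:=(1-m)A,\qquad b:=\frac{m}{n}\mathbf{1}_n.
\]
The PageRank vector $x^*$ is the solution of $x^*=b+Qx^*$. Since the
columns of $Q$ sum to $1-m<1$, it is given by the Neumann series
$x^*=\sum_{t\geq 0}Q^tb$.

\subsection{The Distributed Algorithm}

Page $i$ holds an estimate $x_i(k)$ and a residual $z_i(k)$.

\begin{algo}[Distributed Updates \cite{SuzIsh:19}]\label{alg:1}
\begin{enumerate}
\item Start from $x(0)=z(0)=b$.
\item At time $k$, a set $\phi(k)\subset\V$ is selected. Each page
$j\in\phi(k)$ sends $(1-m)z_j(k)/n_j$ over each of its outgoing links
and clears its residual.
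\item Each page adds what it receives to both of its states.
\end{enumerate}
\end{algo}

With $u(k):=D_{\phi(k)}z(k)$, these steps read
\begin{equation}
\begin{split}
  x(k+1)&=x(k)+Qu(k),\\
  z(k+1)&=z(k)+Qu(k)-u(k).
\end{split}
\label{eqn:update}
\end{equation}
This is Algorithm~3 of \cite{SuzIsh:19}. When each $\phi(k)$ is a
single page, it is the vector form of the gossip-type Algorithm~2
there.

\subsection{Reformulation by a Random Walk}

Let $X_0,X_1,\ldots$ be a random walk on the web, with $X_0$ uniform
on $\V$ and $X_{t+1}$ reached from $X_t$ by a uniformly chosen
outgoing link. It serves only for the analysis. We write $\EX$ for the
mean over the walk, the selections being held fixed. The vectors
\[
  w_t:=m(1-m)^t\,e_{X_t},\qquad t\geq 0,
\]
satisfy $\EX[w_0]=b$ and
\begin{equation}
  \EX[\,w_{t+1}\mid X_0,\ldots,X_t\,]=Qw_t.
\label{eqn:markov}
\end{equation}
Hence $\EX[w_t]=Q^tb$, and the Neumann series becomes
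\begin{equation}
  x^*=\EX\Bigl[\,\sum_{t=0}^{\infty}w_t\Bigr].
\label{eqn:series}
\end{equation}

Now let a walker follow this route, waiting at each page until it is
selected. The number of steps made by time $k$ is given by $N(0)=0$
and
\begin{equation}
  N(k+1)=
  \begin{cases}
    N(k)+1 & \text{if $X_{N(k)}\in\phi(k)$},\\
    N(k)   & \text{otherwise}.
  \end{cases}
\label{eqn:counter}
\end{equation}
Whether and when this counter passes from $t$ to $t+1$ depends only on
$X_0,\ldots,X_t$. Thus $N(k)$ is a stopping time: the event
$\{N(k)\leq t\}$ is determined by $X_0,\ldots,X_t$.

\section{Convergence of the Gossip-Type Algorithm}\label{sec:gossip}

We begin with the case where one page is drawn at random at each time.
The following result contains Theorem~1 and Proposition~1 of
\cite{SuzIsh:19}.

\begin{thm}\label{thm:gossip}
In Algorithm~\ref{alg:1}, let $\phi(k)=\{\theta(k)\}$, where the pages
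$\theta(k)$ are i.i.d.\ and
$p:=\min_i\text{Prob}\{\theta(k)=i\}>0$.
Then, $x(k)\to x^*$ with probability~$1$. Moreover, for $k\geq 0$, the
following hold:
\begin{enumerate}
\item[(i)] $x(k)\leq x(k+1)\leq x^*$ for every realization.
\item[(ii)] The mean converges exponentially:
\begin{align*}
  \bigl\|x^*-\E[x(k)]\bigr\|_1
   &=\E\bigl[\|x^*-x(k)\|_1\bigr]\\
   &\leq(1-m)(1-mp)^k,
\end{align*}
with equality for the uniform distribution, $p=1/n$.
\end{enumerate}
\end{thm}

The proof rests on one lemma, which says that $x(k)$ is the series
\eqref{eqn:series} stopped at $N(k)$.

\begin{lem}\label{lem:stop}
For any fixed sequence of sets $\phi(k)$, the states of
Algorithm~\ref{alg:1} are
\begin{equation}
  x(k)=\EX\Bigl[\,\sum_{t=0}^{N(k)}w_t\Bigr],\qquad
  z(k)=\EX\bigl[w_{N(k)}\bigr].
\label{eqn:rep}
\end{equation}
Consequently, $x(k)\leq x(k+1)\leq x^*$ and
\begin{equation}
  \|x^*-x(k)\|_1=\EX\bigl[(1-m)^{N(k)+1}\bigr].
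\label{eqn:error}
\end{equation}
\end{lem}

\textit{Proof:}
For $k=0$, both means in \eqref{eqn:rep} equal $b$. Assume
\eqref{eqn:rep} at time $k$, write $N=N(k)$ and $N'=N(k+1)$, and let
\[
  v:=\EX\Bigl[\,\sum_{N\leq t<N'}w_t\Bigr].
\]
The event $\{N\leq t<N'\}$ is determined by $X_0,\ldots,X_t$. Applying
\eqref{eqn:markov} to each term therefore gives
\[
  \EX\Bigl[\,\sum_{N\leq t<N'}w_{t+1}\Bigr]=Qv.
\]
When $N$ is replaced by $N'$, the two random vectors in
\eqref{eqn:rep} change by the sums of $w_{t+1}$ and of $w_{t+1}-w_t$
over $N\leq t<N'$. So their means change by $Qv$ and $Qv-v$, which is
the update \eqref{eqn:update} once we know that $v=u(k)$.

By \eqref{eqn:counter}, the sum defining $v$ is $w_N$ if
$X_N\in\phi(k)$ and zero otherwise. In both cases it is
$D_{\phi(k)}w_N$, and thus $v=D_{\phi(k)}z(k)=u(k)$. This proves
\eqref{eqn:rep}.

By \eqref{eqn:series}, the error $x^*-x(k)$ is now the mean of the
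tail $\sum_{t>N(k)}w_t$. This tail is nonnegative, is nonincreasing in
$k$, and has entries summing to
$\sum_{t>N(k)}m(1-m)^t=(1-m)^{N(k)+1}$.
\done

\smallskip
\textit{Proof of Theorem~\ref{thm:gossip}:}
Take the walk independent of the selections, and apply
Lemma~\ref{lem:stop} to each realization of the latter. This gives
(i), and hence also the first equality in (ii).

Given the walk and $\theta(0),\ldots,\theta(k-1)$, the walker's
current page is selected at time $k$ with probability at least $p$,
and exactly $p$ in the uniform case. In that event,
$(1-m)^{N(k)+1}$ loses the fraction $m$ of its value. By
\eqref{eqn:error}, the mean error is thus multiplied at each step by
at most $1-mp$, and by exactly $1-mp$ in the uniform case. It starts
at $1-m$, which proves (ii). Finally, the errors have summable means,
so they tend to zero with probability~$1$.
\done

\section{Generalization to Deterministic Updates}\label{sec:det}

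We next allow arbitrary sets of pages to update simultaneously.

\subsection{Convergence Result}

The result below contains Theorem~2 and Lemma~3 of \cite{SuzIsh:19}.

\begin{thm}\label{thm:det}
In Algorithm~\ref{alg:1}, it holds $x(k)\leq x(k+1)\leq x^*$ for any
sequence of sets $\phi(k)$. If each page is selected infinitely often,
then $x(k)\to x^*$. If each page is selected at least once in every
$T$ consecutive steps, then
\begin{equation}
  \|x^*-x(k)\|_1\leq(1-m)^{\lfloor k/T\rfloor+1}.
\label{eqn:rate}
\end{equation}
\end{thm}

\textit{Proof:}
The first claim is part of Lemma~\ref{lem:stop}. Call a time interval
a \emph{round} if every page is selected during it. The walker cannot
wait through a whole round. Hence, if $r$ disjoint rounds are
completed in the first $k$ steps, then $N(k)\geq r$, and
\eqref{eqn:error} is at most $(1-m)^{r+1}$. Under the first
hypothesis, we can let $r\to\infty$ as $k\to\infty$. Under the second,
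we can take $r=\lfloor k/T\rfloor$.
\done

\begin{example}
Consider two pages linking to each other, with $\phi(0)=\{1\}$ and
$\phi(1)=\{2\}$, and put $d=1-m$. A walker starting at page~1 has
$N(2)=2$, and one starting at page~2 has $N(2)=1$. So
\eqref{eqn:error} gives the error $(d^3+d^2)/2$. Running the algorithm
yields $x(2)=(m/2)[\,1+d+d^2~~1+d\,]^T$, whose entries indeed sum to
$1-(d^2+d^3)/2$.
\end{example}

\subsection{Comparison with Earlier Proofs}

The analysis in \cite{SuzIsh:19} compares $x(k)$ from above and from
below with the synchronous states
$x_{\rm s}(k)=\sum_{t=0}^{k}Q^tb$, by expanding matrix products. In
view of \eqref{eqn:rep}, the bounds
$x_{\rm s}(r)\leq x(k)\leq x_{\rm s}(k)$ after $r$ rounds follow at
once from $r\leq N(k)\leq k$.

The residual proof of \cite[Theorem~1]{HonHuyMat:15} works with the
vector $h=x-z$ and consists of four steps:
\begin{enumerate}
\item The invariant $h+z=b+Qh$ is shown by induction.
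\item By inverting $I-Q$, the error is bounded in terms of $z$.
\item The residual stays nonnegative, and each transmission lowers its
total by the fraction $m$ of the amount cleared.
\item A page's residual can only grow until the page is selected, so
the amount cleared in a round is at least the total residual at its
start.
\end{enumerate}
In our proof, the induction for \eqref{eqn:rep} takes the place of
step~1), and the Neumann series serves only to write down $x^*$.
Steps~2) and~3) disappear because the error is the tail of a series
whose terms have known sizes. Step~4) reduces to the remark that the
walker moves in each round. The price is the use of a Markov chain.
The residual proof is itself brief and can also deliver the rates
above, so our gain over it lies in the number of facts to be
established, rather than in length or in the rates.

\section{Clustering-Based Algorithm}\label{sec:group}

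In this section, we show that the same lemma covers updates by groups
of pages once the walker's rule is changed.

Partition $\V$ into groups, and let $\phi=\phi(k)$ be the group
selected at time $k$. Denote by $z_{\phi}$ and $Q_{\phi\phi}$ the
restrictions of $z$ and $Q$ to this group. The columns of
$Q_{\phi\phi}$ sum to at most $1-m$, so $I-Q_{\phi\phi}$ is
invertible.

\begin{algo}[Group Updates \cite{SuzIsh:19}]\label{alg:2}
Start from $x(0)=z(0)=b$ and apply \eqref{eqn:update}, where $u(k)$ is
now zero outside the selected group $\phi$ and
\begin{equation}
  u_{\phi}(k):=(I-Q_{\phi\phi})^{-1}z_{\phi}(k).
\label{eqn:group}
\end{equation}
\end{algo}

This choice makes $z_{\phi}(k+1)=0$, and the scheme coincides with
Algorithm~4 of \cite{SuzIsh:19}. The next result contains
Proposition~2 and Lemma~4 there.

\begin{prop}\label{prop:group}
In Algorithm~\ref{alg:2}, it holds $x(k)\leq x(k+1)\leq x^*$ for any
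sequence of groups. If each group is selected infinitely often, then
$x(k)\to x^*$. If each group is selected at least once in every $T$
consecutive steps, then \eqref{eqn:rate} holds.
\end{prop}

\textit{Proof:}
Let the walker continue until it is outside the selected group. That
is, replace \eqref{eqn:counter} with
\[
  N(k+1)=\inf\{\,t\geq N(k):\,X_t\notin\phi(k)\,\},
\]
where $\inf\emptyset=\infty$, $w_{\infty}=0$, and $(1-m)^{\infty}=0$.
By induction, each $N(k)$ is again a stopping time. Since
$\sum_t\|w_t\|_1=1$, all sums in the proof of Lemma~\ref{lem:stop}
converge absolutely, and only the identity $v=u(k)$ needs a new
argument.

We have $X_t\in\phi$ for $N\leq t<N'$, so $v$ is zero outside $\phi$.
On the other hand, $w_{N'}$ is zero on $\phi$, and hence so is its
mean $z(k)+Qv-v$. This says
$(I-Q_{\phi\phi})v_{\phi}=z_{\phi}(k)$, that is, $v=u(k)$.
Thus the conclusions of Lemma~\ref{lem:stop} hold for
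Algorithm~\ref{alg:2}. As long as the counter is finite, it still
increases in every round, so the proof of Theorem~\ref{thm:det}
applies unchanged.
\done

\section{Conclusion}\label{sec:concl}

We have shown that the estimates in the algorithms of
\cite{SuzIsh:19} are means of the PageRank series stopped by a waiting
random walker. Their convergence theorems for gossipping, simultaneous
updates, and clustering then follow, under the original assumptions,
from the growth of the walker's step count. Since \eqref{eqn:error} is
an equality for every selection sequence, it may also be of use in
choosing the selections and the groups.

\begin{thebibliography}{10}

\bibitem{AndChuLan:06}
R.~Andersen, F.~Chung, and K.~Lang.
\newblock Local graph partitioning using {PageRank} vectors.
\newblock In {\em Proc.\ 47th IEEE Symp.\ on Foundations of Computer
  Science}, pages 475--486, 2006.

\bibitem{AvrBroLit:20}
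K.~Avrachenkov, P.~Brown, and N.~Litvak.
\newblock Red light green light method for solving large {M}arkov chains.
\newblock {\em arXiv:2008.02710}, 2020.

\bibitem{AvrLitNem:07}
K.~Avrachenkov, N.~Litvak, D.~Nemirovsky, and N.~Osipova.
\newblock Monte {C}arlo methods in {PageRank} computation: When one
  iteration is sufficient.
\newblock {\em SIAM J.\ Numer.\ Anal.}, 45:890--904, 2007.

\bibitem{BerTsi:89}
D.~P. Bertsekas and J.~N. Tsitsiklis.
\newblock {\em Parallel and Distributed Computation: Numerical Methods}.
\newblock Prentice-Hall, 1989.

\bibitem{BriPag:98}
S.~Brin and L.~Page.
\newblock The anatomy of a large-scale hypertextual {Web} search engine.
\newblock {\em Computer Networks \& ISDN Systems}, 30:107--117, 1998.

\bibitem{ForLei:50}
G.~E. Forsythe and R.~A. Leibler.
\newblock Matrix inversion by a {M}onte {C}arlo method.
\newblock {\em Math.\ Tables and Other Aids to Computation},
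  4:127--129, 1950.

\bibitem{HonHuyMat:15}
D.~Hong, T.~D. Huynh, and F.~Mathieu.
\newblock {D-Iteration}: Diffusion approach for solving {PageRank}.
\newblock {\em arXiv:1501.06350}, 2015.

\bibitem{HonMatBur:13}
D.~Hong, F.~Mathieu, and G.~Burnside.
\newblock Convergence of the {D}-iteration algorithm: Convergence rate
  and asynchronous distributed scheme.
\newblock {\em arXiv:1301.3007}, 2013.

\bibitem{IshTem:10}
H.~Ishii and R.~Tempo.
\newblock Distributed randomized algorithms for the {PageRank} computation.
\newblock {\em IEEE Trans.\ Autom.\ Contr.}, 55:1987--2002, 2010.

\bibitem{McSherry:05}
F.~McSherry.
\newblock A uniform approach to accelerated {PageRank} computation.
\newblock In {\em Proc.\ 14th Int.\ World Wide Web Conf.}, 2005.

\bibitem{OzdShaYu:14}
A.~Ozdaglar, D.~Shah, and C.~Lee Yu.
\newblock Asynchronous approximation of a single component of the
  solution to a linear system.
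\newblock {\em arXiv:1411.2647}, 2014.

\bibitem{SuzIsh:19}
A.~Suzuki and H.~Ishii.
\newblock Efficient {PageRank} computation via distributed algorithms
  with web clustering.
\newblock {\em arXiv:1907.09979}, 2019.

\bibitem{WuGanWei:21}
H.~Wu, J.~Gan, Z.~Wei, and R.~Zhang.
\newblock Unifying the global and local approaches: An efficient power
  iteration with forward push.
\newblock {\em arXiv:2101.03652}, 2021.

\end{thebibliography}

\end{document}
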